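\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\title{The Round Complexity of Distributed Streaming\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Each of $N$ nodes reads $n$ independent and identically distributed samples in $\R^d$, once. This paper determines, up to logarithmic factors and in high dimension, how often the nodes must communicate to estimate the top $k$ eigenvectors of the covariance matrix at the centralized rate. Let $\gamma$ be the eigengap, $V$ the matrix variance of a sample, and $\kappa=V/(n\gamma^2)$. The answer is $\min\{(1+\kappa)^{1/3},\gamma^{-1/2}\}$ rounds, which is $(N/k)^{1/3}$ in the worst case over the gaps for which the centralized error is small. The upper bound comes from a new algorithm that uses $\tilde O(dk)$ memory, communicates only through sums, and needs only fourth moments. It attains error $O(kV/(Nn\gamma^2))$ with no logarithmic loss. The lower bound holds for Gaussian data and for every protocol whose memories and messages have at most $d^2/N^{10}$ bits, with no restriction on what the nodes compute or send.
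\end{abstract}

\section{Introduction}
When data arrive too quickly for one processor, the stream can be split among $N$ of them. Ideally, the error of the resulting estimate is $N$ times smaller than what one processor could achieve in the same time. This \emph{linear speed-up} requires communication, and a round of communication is usually much slower than the processing of a sample. The streaming rate that a network can sustain therefore depends on how few rounds suffice.

Raja and Bajwa \cite{RB} studied this question for principal component analysis (PCA). They showed that a distributed mini-batch version of Krasulina's method has linear speed-up for the top eigenvector if the mini-batches are not too large. They left open the case of several eigenvectors and the correct dependence on the dimension. We treat both, and we identify the limit on the mini-batch size that applies to all algorithms.

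\subsection{PCA from Distributed Streams}
The task is to estimate the span of the top $k$ eigenvectors of $\Sigma=\E xx^\top$ from $T=Nn$ samples. For Gaussian data with $\|\Sigma\|\le1$ and a small eigengap $\gamma$, the minimax squared error is of order $kd/(T\gamma^2)$ \cite{CMW}. On one machine, the methods of Krasulina \cite{Kra} and Oja \cite{Oja} pursue this rate by making a small multiplicative update for each sample.

There are two familiar ways to distribute them. One iterate can be handed from node to node \cite{GSS}, which takes $N$ rounds and leaves all but one node idle. Alternatively, each round can carry out one mini-batch power step. With momentum this takes about $\gamma^{-1/2}$ rounds \cite{Xu,AEM}, a number that is unbounded as the gap shrinks. We show that about $N^{1/3}$ rounds suffice however small the gap is, provided the pooled data resolve it, and that the exponent $1/3$ is optimal.

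\subsection{Our Contributions}
\begin{enumerate}
\item We give a one-pass algorithm for $k$-PCA that attains the centralized rate in $\tilde O(R_*)$ rounds, where $R_*=\min\{(1+\kappa)^{1/3},\gamma^{-1/2}\}$ (Theorem~\ref{thm:upper}). It needs no warm start and no knowledge of where the eigenvalues lie. Beyond the variance $V$, the dimension enters the guarantee only through logarithms.
\item We prove that $\tilde\Omega(R_*)$ rounds are necessary in high dimension (Theorem~\ref{thm:lower}). The bound allows arbitrary messages and unlimited computation. It holds although all nodes sample from the same Gaussian distribution.
\item The lower bound rests on a theorem about players who hold independent noisy copies of a spiked random matrix. For them, a round of arbitrary messages amplifies the signal no more than logarithmically many power steps would (Theorem~\ref{thm:copies}).
\end{enumerate}

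\subsection{Related Work}
\textbf{Streaming PCA on one machine.} Sharp guarantees for Oja's method appear in \cite{Jain} for $k=1$ and in \cite{AL,HNW} for general $k$; see \cite{GKTY} for recent gap-free results. Our use of second moments of random matrix products follows \cite{Jain}.

\textbf{Mini-batching and momentum.} The noisy power method is analyzed in \cite{HP}, and accelerated versions in \cite{Xu,AEM}. We take the expansion of the noisy Chebyshev recursion from Xu, He, De Sa, Mitliagkas and R\'e \cite{Xu}. These methods make one multiplication by $\Sigma$ per round, so their round counts grow at least as $\gamma^{-1/2}$.

\textbf{Distributed PCA with stored data.} Averaging local estimates in one round works when each node can nearly solve the problem alone \cite{GSS,Fan}. For $k=1$ and samples of bounded norm, Garber, Shamir and Srebro \cite{GSS} obtain $\tilde O(N^{1/4})$ rounds by preconditioning. Their nodes store and revisit their data, which streaming nodes cannot do.

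\textbf{Local steps in convex optimization.} Yuan and Ma \cite{YM} combined local steps with acceleration to obtain linear speed-up in $\tilde O(N^{1/3})$ rounds for strongly convex problems. Woodworth et al.\ \cite{WBSS} found the complexity of convex optimization with intermittent communication in a gradient oracle model. Neither result covers PCA or nodes that see raw samples.

\textbf{Lower bounds.} The multi-round bounds of Arjevani and Shamir \cite{AS} restrict the form of the iterates and do not apply to randomly partitioned data. They ask for bounds free of the first restriction. Bounds such as \cite{BGMNW,BHO} allow arbitrary messages but count bits rather than rounds. Our hard matrix is the spiked Wigner matrix that Simchowitz, El Alaoui and Recht \cite{SER} used against matrix--vector queries. Our argument is a relative of the van Trees inequality \cite{GL}, and it uses the principle from \cite{BHO} that a short message has Fisher information of small trace.

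\subsection{Notational Convention and Paper Organization}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $j$th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $s_j(\cdot)$. The Chebyshev polynomials of the two kinds are $\mathsf T_r$ and $\mathsf U_r$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a tilde hides powers of $\ln(dT)$.

Section~\ref{sec:model} gives the model, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:results} the results. Section~\ref{sec:proofs} derives the results from lemmas that are proved in the appendices.

\section{Problem Formulation and System Model}\label{sec:model}
\subsection{Data Model}
Each of $N$ nodes receives $n$ samples. All $T=Nn$ samples are independent copies of $x\in\R^d$. The matrix $\Sigma=\E xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We fix $k<d$ and make two assumptions, in which $V\ge1$ and $\gamma>0$ are known.
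\begin{itemize}
\item[\textbf{[A1]}] \emph{(Scale and variance)} $\|\Sigma\|\le1$ and $\|\E(xx^\top-\Sigma)^2\|\le V$.
\item[\textbf{[A2]}] \emph{(Eigengap)} $\lambda_k-\lambda_{k+1}\ge\gamma$.
\end{itemize}
Centered Gaussians with $\|\Sigma\|\le1$ satisfy [A1] with $V=d+1$. Let $U\in\R^{d\times k}$ hold the top eigenvectors, and let $\Lambda=U^\top\Sigma U$. For an estimate $\hat U$ with $k$ orthonormal columns, put
\[
\err(\hat U)=\|(I-UU^\top)\hat U\|_F^2=k-\|U^\top\hat U\|_F^2 .
\]
Our results are stated in terms of
\[
\kappa=\frac{V}{n\gamma^2},\qquad R_*=\min\{(1+\kappa)^{1/3},\gamma^{-1/2}\},\qquad \ell=\lceil C_0\ln(dT)\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. The centralized rate is $kV/(T\gamma^2)=k\kappa/N$. Thus $\kappa$ is roughly the number of nodes that must pool their data to locate one eigenvector.

\subsection{System Model}
\begin{definition}[$(R,B)$-protocol]
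The protocol fixes $R\ge1$ communication times, the last of which is the end of the stream. Each node keeps a state of $B$ bits. When a sample arrives, the node replaces its state by an arbitrary measurable function of the state, the sample, the time, the transcript so far, and a shared random seed. At each communication time, all nodes simultaneously append their states to a public transcript. The output is a function of the transcript and the seed.
\end{definition}
The model charges nothing for computation or for storing the transcript. It includes finite-precision protocols in which the network only forms sums, as in \cite{RB}. Our algorithm is of that kind.

\section{Proposed Distributed Stochastic Algorithms}\label{sec:alg}
\subsection{A Polynomial Filter from Local Steps and Momentum}
Suppose each sample determines a linear map $G(x)$ whose mean has spectrum in $[-4,0]$. The following routine preserves the eigenvalue $0$ and damps all eigenvalues below $-w$.

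\begin{algo}[Filter of width $w\in(0,1]$, with a budget of $n'$ samples per node]\label{alg:filter}
The input is a point $y_0$. Set
\[
r_1=\Big\lceil20\Big(1+\frac V{n'w^2}\Big)^{1/3}\Big\rceil,\qquad r=\min\{r_1,\lceil6/\sqrt w\rceil\},\qquad b=\lfloor n'/r\rfloor,\qquad \eta=\frac9{r^2bw}.
\]
For $t=0,\dots,r-1$:
\begin{enumerate}
\item Node $i$ reads $b$ new samples, with maps $G_1,\dots,G_b$, and computes $H_{i,t}y_t$. Here
\[
H_{i,t}=\prod_{j=b}^{1}\big(I+\eta(G_j+wI)\big)\ \text{ if } r=r_1,\qquad H_{i,t}=I+\eta\sum_{j=1}^b(G_j+wI)\ \text{ otherwise.}
\]
\item The network forms $\bar y=N^{-1}\sum_iH_{i,t}y_t$. Set $y_{t+1}=\bar y$ if $t=0$, and $y_{t+1}=2\bar y-y_{t-1}$ if $t>0$.
\end{enumerate}
Return $y_r/\mathsf T_r(h(0))$, where $h(z)=(1+\eta(z+w))^b$ if $r=r_1$, and $h(z)=1+\eta b(z+w)$ otherwise.
\end{algo}
The product consists of local Oja steps. They are never normalized, so averaging over nodes introduces no bias.

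\subsection{Spectral Shaving for $k$-PCA}
Unnormalized steps are troublesome when $k>1$, because noise attached to $\lambda_1$ grows much faster than signal attached to $\lambda_k$. We therefore keep a low-rank matrix $D$ and a \emph{ceiling} $\tau$ with $\Sigma-D\preceq\tau I$. Repeatedly, we estimate a thin layer of the spectrum just below the ceiling, add it to $D$, and lower the ceiling. A final Newton step removes the logarithmic factors from the error.

Below, $\hat\Psi_w$ denotes $\ell$ successive filters of width $w$, each with budget $\lfloor n/\ell^6\rfloor$. It is applied to all columns of a matrix using the same samples. The matrix $\Omega$ has $k'=100(k+\ell)$ columns and independent $\mathcal N(0,1/k')$ entries. Every occurrence of $\hat\Psi_w$ or $\Omega$ is drawn afresh.

\begin{algo}[Distributed streaming $k$-PCA]\label{alg:main}\leavevmode
\begin{enumerate}
\item \emph{Shaving.} Set $D=0$, $\tau=w=1$ and $w_0=\gamma/\ell^9$. While $w\ge w_0$, and for at most $\ell^4$ passes, let $G(x)=xx^\top-D-\tau I$ and do the following.
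\begin{enumerate}
\item If $s_{k+1}(\hat\Psi_w\Omega)>1/8$, halve $w$.
\item Otherwise put $w'=w/(72\ell)$ and $\alpha=w'/(18\ell)$. Let $Q$ be an orthonormal basis of the range of $\hat\Psi_{w'}\Omega$, and let $Z=\hat\Psi_{w'}Q$. Update
\[
D\leftarrow D+\tfrac\alpha2(ZQ^\top+QZ^\top),\qquad \tau\leftarrow\tau-\tfrac\alpha2 .
\]
\end{enumerate}
\item \emph{Polishing.} Let $U_0$ hold the top $k$ eigenvectors of $D$, and put $\Lambda_0=U_0^\top DU_0+\tau I$. On pairs $(s,X)\in\R\times\R^{d\times k}$ with $U_0^\top X=0$, define
\[
G(x)(s,X)=\big(0,\ (I-U_0U_0^\top)xx^\top(sU_0/\sqrt k+X)-X\Lambda_0\big).
\]
Starting from $(\sqrt k,0)$, apply $j_*=\lceil4\log_2\ell\rceil$ filters of width $\gamma/2$, the $j$th with budget $\lfloor2^{j-j_*-2}n\rfloor$. Return an orthonormal basis $\hat U$ of the range of $U_0+X$.
\end{enumerate}
\end{algo}
Step 1(b) uses the randomized range finder of \cite{HMT}.

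\section{Convergence Analysis and Optimality}\label{sec:results}
\subsection{Convergence of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:upper}
Assume [A1] and [A2], and let $N\ge\ell^{40}k\kappa$ and $n\ge\ell^{17}R_*$. Then Algorithm~\ref{alg:main} uses at most $\ell^{16}R_*$ rounds, and with probability at least $9/10$,
\begin{equation}\label{eq:rate}
\err(\hat U)\le\frac{CkV}{T\gamma^2}.
\end{equation}
Each node stores $\tilde O(dk)$ numbers. With rounding, the algorithm is a protocol with $B=O(dk\ell^2)$ and the same guarantee.
\end{theorem}
\noindent\textbf{Discussion.} Up to logarithms, the first condition says that the centralized error is less than one. The second says that a node has a sample to read in each round. Under the first condition, $R_*\le(1+N/k)^{1/3}$ for every gap. For comparison, the bound of \cite{RB} concerns $k=1$ and becomes informative only after at least order $d/\gamma^2$ rounds. We have not optimized the powers of $\ell$.

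\subsection{A Lower Bound for All Protocols}
\begin{theorem}\label{thm:lower}
Let $k\le d/2$, $B\ge d$, $\ln N\le d$, $\gamma\le1$ and $V=d+1$. Suppose an $(R,B)$-protocol achieves $\err(\hat U)\le1/2$ with probability at least $1/2$ for every centered Gaussian satisfying [A1] and [A2]. Then
\[
R\ \ge\ \frac{c}{\ln^2d}\,\min\bigg\{\kappa^{1/3},\ \gamma^{-1/2},\ \Big(\frac{(d^2/B)^{1/4}}{1+N/\kappa'}\Big)^{1/7}\bigg\},\qquad \kappa'=\min\{\kappa,\gamma^{-2}\}.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Consider Gaussian data under the conditions of Theorem~\ref{thm:upper}, with $V=d+1$, $k\le d/2$, $\kappa\ge1$ and $Cdk\ell^2\le B\le d^2/N^{10}$. The least number of rounds in which \eqref{eq:rate} can be guaranteed with probability $9/10$ is $\tilde\Theta(R_*)$. If $n\ge dN$, its maximum over the permitted gaps is $\tilde\Theta((N/k)^{1/3})$.
\end{corollary}
\begin{proof}
The right side of \eqref{eq:rate} is below $1/2$, so both theorems apply. Since $1\le\kappa'\le N$, the third term in Theorem~\ref{thm:lower} is at least $(N^{3/2}\kappa'/2)^{1/7}\ge c\kappa'^{1/3}\ge cR_*$. For the last claim, choose $\gamma$ so that $\kappa=N/(k\ell^{40})$. Then $\gamma^{-2}=\kappa n/V\ge\kappa^2$, so $R_*\ge\kappa^{1/3}$.
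\end{proof}

\noindent\textbf{Discussion.} In this regime, the largest average mini-batch compatible with linear speed-up is $\tilde\Theta(T/R_*)$ samples across the network. Beyond that size, no protocol achieves even constant error. Some restriction on $B$ is necessary, since with $\tilde O(d^2)$ bits each node can send its sample covariance in a single round.

\section{Proofs of the Main Results}\label{sec:proofs}
Auxiliary symbols in Section~\ref{sec:up} and Appendix~\ref{app:up} are unrelated to those in the lower bound.

\subsection{The Upper Bound}\label{sec:up}
Assume the conditions of Theorem~\ref{thm:upper}, and put $\varepsilon=\sqrt{kV/T}$. Then
\begin{equation}\label{eq:eps}
T^{-1/2}\le\varepsilon\le\gamma/\ell^{20}=w_0/\ell^{11}.
\end{equation}
The first lemma says that the filter is as accurate as if its $Nn'$ samples had been pooled.

\begin{lemma}\label{lem:filter}
Let $\bar G=\E G$ be symmetric with spectrum in $[-4,0]$, and let $\E(G-\bar G)^\top(G-\bar G)\preceq3VI$. Suppose $n'\ge r$ and $V\le Nn'w^2$. Then Algorithm~\ref{alg:filter} applies a random linear map $\hat\psi$ with mean $\psi(\bar G)$, for a polynomial $\psi$, and:
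\begin{enumerate}
\item[(i)] $\psi(0)=1$ and $|\psi|\le1/10$ on $[-4,-w]$. On $[-w,0]$ we have $\psi>0$ and $0\le\psi'\le18/w$.
\item[(ii)] $\E(\hat\psi-\E\hat\psi)^\top(\hat\psi-\E\hat\psi)\preceq\nu I$, where $\nu=CV/(Nn'w^2)$. If $G$ is symmetric, this also holds with the two factors exchanged.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:power}
Suppose in addition that $G$ is a symmetric $d\times d$ matrix and $\ell\nu\le1/100$. Let $\hat\Psi$ be a product of $\ell$ independent filters, and let $\Psi=\psi(\bar G)^\ell$.
\begin{enumerate}
\item[(i)] $\E(\hat\Psi-\Psi)(\hat\Psi-\Psi)^\top\preceq2\ell\nu I$.
\item[(ii)] If the spectral projector $\Pi$ of $\bar G$ for $(-w,0]$ has rank at most $k$, then $\E\|\hat\Psi-\Pi\Psi\|_F^2\le Ck\ell\nu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shave}
With probability at least $19/20$, shaving ends with $\Sigma-D\preceq\tau I$ and $\tau\le\lambda_{k+1}+3w_0$, and there is a symmetric $D^*$ with range in that of $U$ such that
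\[
\|D-D^*\|_F\le\ell^9\varepsilon,\qquad \|D^*-U(\Lambda-\tau I)U^\top\|\le3w_0 .
\]
\end{lemma}

\begin{lemma}\label{lem:polish}
Given any outcome of shaving as in Lemma~\ref{lem:shave}, polishing yields $\E\err(\hat U)\le C\varepsilon^2/\gamma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each phase reads at most $n/2$ samples per node. There are at most $4\ell^5$ filters. Each has width at least $\gamma/\ell^{11}$ and budget $n'\ge n/(2\ell^6)$, so its degree satisfies $r\le\ell^{10}R_*\le n'$. This gives the round count. Lemmas~\ref{lem:shave} and~\ref{lem:polish} and Markov's inequality give \eqref{eq:rate}. The matrix $D$ is stored in factored form and has rank $\tilde O(k)$. Rounding is treated in Appendix~\ref{app:round}.
\end{proof}

\subsection{Players with Noisy Copies of a Spiked Matrix}
A GOE matrix is a random symmetric $p\times p$ matrix with density proportional to $\exp(-p\|W\|_F^2/4)$. Put $m=\lceil\log_2p\rceil$. Let $v\sim\mathcal N(0,I/p)$ and the GOE matrices $W,Z_{i,a}$ all be independent, and define
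\[
Y=W+\theta vv^\top,\qquad A_i=Y+\sigma\sum_{a=0}^mZ_{i,a}\quad(i=1,\dots,P).
\]
Each of $P$ players is assigned to one of $R$ rounds. In its round, player $i$ broadcasts $B$ bits that depend on $A_i$, on the messages of earlier rounds, and on an independent seed. Let $\Pi_t$ be the transcript after round $t$.

\begin{theorem}\label{thm:copies}
Let $p\ge2$, $\theta\in[1,2]$, $\sigma\ge20$ and $B\ge p$. Put
\[
L=m(R+1),\qquad \beta=(B/p^2)^{1/4},\qquad \zeta=(1+P/\sigma^2)\beta .
\]
Let $X\succeq0$ be any function of $\Pi_R$ and the seed with $\tr X\le1$. Then
\[
\E\,v^\top Xv\le C\zeta L\,\big(\theta^2(1+1/p)\big)^L .
\]
\end{theorem}

For the proof we fix the seed. We may assume $\zeta\le1$, since $\E v^\top Xv\le1$. For a random matrix $K\succeq0$ we use the potential
\[
q(K)=\E\,v^\top K(I+K)^{-1}v ,
\]
which measures the mass of $v$ in the directions where $K$ is large. We work backward in time. Each step replaces $K$ by a matrix that records the directions of $Y$ to which $K$ and the messages are sensitive. After $m$ steps the original $K$ has been forgotten, and the last round can be removed.

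Fix $t$. Let $\mathcal A_i$ be the set of inputs on which player $i$ would send the message recorded in $\Pi_t$, or the set of all inputs if it has not yet spoken. Write $\E_*$ for expectation given $(v,Y,\Pi_t)$. Under $\E_*$, the players' noises are independent, and that of player $i$ is conditioned only on $A_i\in\mathcal A_i$. This law does not depend on $v$. Define
\[
F_i=\E_*[Z_{i,0}\mid Z_{i,1},\dots,Z_{i,m}],\qquad J_i=\E_*F_i^2,\qquad \bar Z_i=\E_*Z_{i,a}.
\]
By exchangeability, $\bar Z_i$ does not depend on $a$. Note that $F_i$ is a function of $\mathcal A_i$ and $A_i-\sigma Z_{i,0}$. Let $\partial_{bc}$ be $1/p$ times the derivative in $Y$ along $E_{bc}+E_{cb}$, with $v$ and $\Pi_t$ held fixed. Here the $E_{bc}$ are the matrix units.

\begin{lemma}\label{lem:post}
\begin{enumerate}
\item[(i)] $\E\tr J_i\le3B/p$.
\item[(ii)] On an extended probability space, $Z_{i,a}=G_{i,a}+\Delta_{i,a}$ for $a\ge1$, where $G_{i,a}$ is GOE under $\E_*$ and $\E_*\Delta_{i,a}^2\preceq J_i$.
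\item[(iii)] $\partial_{bc}\ln\Pr(\Pi_t\mid Y)=S_{bc}$, where $S=\sigma^{-1}\sum_i\bar Z_i$. Moreover, let $a<m$, and let $\xi$ be either $Z_{i,0}$ or a bounded function of $(\Pi_t,A_i,Z_{i,0},\dots,Z_{i,a})$. Then
\[
\partial_{bc}\E_*\xi=\sigma^{-1}\E_*\big[(Z_{i,a+1}-\bar Z_i)_{bc}\,\xi\big].
\]
\end{enumerate}
\end{lemma}

\begin{definition}[Admissible matrices]
Put $\omega=1/(\beta\sigma^2)$. A matrix $K$ is \emph{admissible at time $t$} if it is given in the form
\[
K=X_0+\sum_{i=1}^P\sum_{a=0}^{m-1}\E_*X_{i,a}.
\]
Here $X_0\succeq0$ is a function of $\Pi_t$ with trace at most $1$. Each $X_{i,a}$ is a function of $(\Pi_t,A_i,Z_{i,0},\dots,Z_{i,a})$ with
\[
0\preceq X_{i,a}\preceq9\omega4^{-a}I,\qquad \E\tr X_{i,a}\le3\omega4^{-a}B/p .
\]
The \emph{successor} $K'$ of $K$ is defined by $X_0'=0$ and
\[
X'_{i,0}=\omega F_i^2\,\one\{\|F_i\|\le3\},\qquad X'_{i,a}=\tfrac1{36}Z_{i,a}X_{i,a-1}Z_{i,a}\,\one\{\|Z_{i,a}\|\le3\}\quad(1\le a<m).
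\]
\end{definition}
By Lemma~\ref{lem:post}(i), the successor is again admissible. The next lemma is the main step. Its leading coefficient must be close to $1$, because it will be applied $L$ times.

\begin{lemma}\label{lem:step}
Every admissible $K$ satisfies $q(K)\le\theta^2(1+1/p)\,q(K')+C\zeta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Take a matrix admissible at time $t$ and pass to the successor $m$ times. The result $K$ has $X_0=0$ and
\[
X_{i,a}=\omega36^{-a}Z_{i,a}\cdots Z_{i,1}F_i^2Z_{i,1}\cdots Z_{i,a}\,\one\{\|F_i\|,\|Z_{i,1}\|,\dots,\|Z_{i,a}\|\le3\}.
\]
If $t=0$, every $F_i$ vanishes, so $q(K)=0$.

If $t\ge1$, then $X_{i,a}$ depends on the transcript only through $\mathcal A_i$. Messages within a round are simultaneous, so $\mathcal A_i$ is determined by $(\Pi_{t-1},A_i)$. Hence $K^-=\E[K\mid v,Y,\Pi_{t-1}]$ is admissible at time $t-1$. The map $K\mapsto v^\top(I+K)^{-1}v$ is convex, so Jensen's inequality gives $q(K)\le q(K^-)$.

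Now start from $X$, which is admissible at time $R$ and satisfies $\E v^\top Xv\le2q(X)$. We reach the zero matrix after $L$ applications of Lemma~\ref{lem:step}. Unrolling them proves the theorem.
\end{proof}

\subsection{From Noisy Copies to Gaussian Streams}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $R$ is below the stated bound, with a sufficiently small constant. Since $R\ge1$ and the third term is at most $d^{1/28}$, we may assume $d$ is large.

Add a communication time at every multiple of $\lceil n/R\rceil$. We obtain at most $2R$ rounds, and we pad to exactly $2R$. Regard each pair of a node and a round as a player, so that $P=2NR$. A node's previous state is in the transcript. A player's message therefore depends only on earlier messages, the seed, and at most $\lceil n/R\rceil$ fresh samples.

\emph{The instance.} Put
\[
p=\lfloor(d-k+1)/2\rfloor\ge d/4,\qquad L=m(2R+1),\qquad \theta=1+1/L,\qquad \rho=11\gamma L^2 .
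\]
Our assumption on $R$ gives $10\le L\le d^{1/28}$ and $\rho\le1/4$. Given $Y$, the first $2p$ coordinates of a sample are $\frac12(g,\rho Yg+g')$, with $g,g'$ independent standard Gaussian vectors. The next $k-1$ coordinates are independent standard Gaussians. Any remaining coordinate is zero.

An eigenpair $(y,u)$ of $Y$ gives the covariance $\Sigma$ two eigenvalues $\frac14\phi(|y|)^{\pm1}$, where
\[
\phi(y)=1+\rho^2y^2/2+\rho y\sqrt{1+\rho^2y^2/4},\qquad \phi'\ge\rho\ \text{ on }[0,\infty).
\]
The corresponding eigenvectors have the form $(a_1u,a_2u,0)$ with $a_1^2+a_2^2=1$.

With probability tending to one, $|v|^2$ is within $1/(10L)$ of $1$. So by Proposition~\ref{prop:aux}(a,c), an event $\mathcal G$ of probability at least $0.9$ has
\[
\|W\|\le2+\frac1{8L^2},\qquad \lambda_1(W+vv^\top)\le2+\frac1{8L^2},\qquad 2+\frac1{2L^2}\le\lambda_1(Y)\le4 .
\]
By interlacing, the other eigenvalues of $Y$ have modulus at most $\|W\|$. On $\mathcal G$ we thus have $\|\Sigma\|\le1$, $\lambda_k=\frac14\phi(\lambda_1(Y))$ and $\lambda_k-\lambda_{k+1}\ge3\rho/(32L^2)\ge\gamma$. From now on $u$ is the top eigenvector of $Y$. The identity $\lambda_1(Y)=u^\top(W+vv^\top)u+\ip uv^2/L$ shows that $\ip uv^2\ge3/(8L)$ on $\mathcal G$.

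\emph{Simulating the samples.} By adding an independent antisymmetric Gaussian matrix to $A_i$, a player obtains $Y+sG$. Here $s^2=2\sigma^2(m+1)/p$, and $G$ has independent standard Gaussian entries. The player draws its vectors $g$ as the columns of a matrix $\Gamma$ and forms $\rho(Y+sG)\Gamma$. Given $\Gamma$, the noise has independent rows with covariance $\rho^2s^2\Gamma^\top\Gamma$. If this is at most $I$, adding further Gaussian noise produces exactly the required samples.

By Proposition~\ref{prop:aux}(b) and $\ln P\le2d$, all players have $\|\Gamma\|^2\le C(d+n/R)$ with probability at least $0.99$. On that event the simulation is exact if we choose
\[
\sigma^2=\frac{c_1\min\{\gamma^{-2},\kappa R\}}{mL^4}
\]
with a small absolute constant $c_1$. The first two terms in the bound on $R$ ensure that $\sigma\ge20$.

\emph{Extracting the spike.} Let $\hat U_1,\hat U_2$ be the first two blocks of $p$ rows of $\hat U$. Put $X=\frac23(\hat U_1\hat U_1^\top+\hat U_2\hat U_2^\top)$ if this matrix has trace at most $1$, and $X=0$ otherwise.

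Suppose $\mathcal G$ holds and $\err(\hat U)\le1/2$, which has probability at least $0.44$. The $k-1$ padding rows of $\hat U$ then have total squared norm at least $k-3/2$, so the trace condition holds. Also $|\hat U^\top(a_1u,a_2u,0)|^2\ge1/2$ for the $k$th eigenvector, so $u^\top Xu\ge1/3$ by Cauchy--Schwarz.

Given $Y$, the transcript and the seed, the density of $v$ depends only on $|v|$ and $v^\top Yv$. It is therefore invariant under reflection in $u^\perp$, and
\[
\E\,v^\top Xv\ge\E\big[u^\top Xu\,\ip uv^2\big]\ge c/L .
\]
Theorem~\ref{thm:copies} bounds the left side by $C\zeta L$, so $\zeta L^2\ge c$. On the other hand,
\[
\zeta L^2\le C(mR)^7(1+N/\kappa')(B/d^2)^{1/4}.
\]
This contradicts the third term in the bound on $R$.
\end{proof}

\section{Conclusion}
In high dimension, distributed streaming $k$-PCA reaches the centralized rate in $\tilde\Theta(R_*)$ rounds, or $\tilde\Theta((N/k)^{1/3})$ in the worst case. Two gaps remain. The logarithmic factors in Theorem~\ref{thm:upper} are large, and we make no claim about practical performance with these parameters. Also, the bounds are shown to match only when $d^2/B$ is a large polynomial in $N$, and we do not expect the exponent $10$ in Corollary~\ref{cor:tight} to be sharp.

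\appendix
\section{Proofs of Lemmas for the Upper Bound}\label{app:up}
\subsection{Proof of Lemma~\ref{lem:filter}}
Put $g=\eta bw=9/r^2\le1/4$. Since $b\ge n'/(2r)$,
\begin{equation}\label{eq:eta}
\eta^2bV\le\frac{162V}{r^3n'w^2}.
\end{equation}
If $r=r_1$, this gives $3\eta^2bV\le1/16$, and so $\eta\le1/4$. Otherwise $\eta b\le1/4$. In both cases $0\le h\le1$ on $[-4,-w]$. On $[-w,0]$, the function $h$ increases from $1$ to $h(0)\in[1+g,1+2g]$, with slope at most $2g/w$. Writing $h(0)=\cosh\vartheta$, we get $3\le r\vartheta\le6$.

Each $H_{i,t}$ has mean $H=h(\bar G)$. By independence, $\psi=(\mathsf T_r\circ h)/\cosh(r\vartheta)$. Part (i) follows because $\cosh3>10$ and $0\le\mathsf T_r'\le r^2\mathsf T_r$ on $[1,\infty)$.

For (ii), call $\|\E(M-\E M)^\top(M-\E M)\|$ the variance of a random map $M$. In the product case, split each factor of $H_{i,t}$ into its mean and its noise, and expand. Distinct terms are orthogonal in expectation. The variance is therefore at most $e^{2g}((1+3\eta^2V)^b-1)\le C\eta^2bV$. The same bound is immediate in the other case. By \eqref{eq:eta}, the map $\Xi_t=N^{-1}\sum_iH_{i,t}-H$ has variance at most $\nu_0=CV/(r^3Nn'w^2)$.

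Write $y_t=M_ty_0$. Solving the recursion gives
\[
M_t-\mathsf T_t(H)=\sum_{s<t}c_s\mathsf U_{t-1-s}(H)\,\Xi_sM_s,\qquad c_0=1,\quad c_s=2\ \ (s\ge1).
\]
The summands are orthogonal, and $\Xi_s$ is independent of $M_s$. Also $\|\mathsf T_t(H)\|\le C$ and $\|\mathsf U_t(H)\|\le Cr$ for $t\le r$. The variance $a_t$ of $M_t$ thus satisfies $a_t\le Cr^2\nu_0\sum_{s<t}(1+a_s)$. Since $r^3\nu_0\le C$, Gr\"onwall's inequality gives $a_r\le Cr^3\nu_0$. For symmetric $G$, every step also holds with the factors exchanged. \qed

\subsection{Proof of Lemma~\ref{lem:power}}
We have $\|\psi(\bar G)\|\le1$. Expanding the product as above bounds the matrix in (i) by $((1+\nu)^\ell-1)I\preceq2\ell\nu I$.

For (ii), let $\hat\Psi^{(j)}$ be the product of the first $j$ filters. The bound just proved gives $\E\|\Pi\hat\Psi^{(j)}\|_F^2\le2k$ and $\E\|\Pi(\hat\Psi-\Psi)\|_F^2\le2k\ell\nu$. By Lemma~\ref{lem:filter}, the quantity $a_j=\E\|(I-\Pi)\hat\Psi^{(j)}\|_F^2$ satisfies
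\[
a_j\le a_{j-1}/100+\nu(a_{j-1}+2k).
\]
Hence $a_\ell\le50^{-\ell}d+3k\nu$, and $50^{-\ell}d\le1/T\le\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:shave}}
Write $M=\Sigma-D$. We construct a comparison matrix $M^*$, initially $\Sigma$, and maintain the following after $j\le\ell^4$ passes.
\begin{enumerate}
\item[(I1)] $M^*=\varphi(\Sigma)$ for a nondecreasing $\varphi$ that fixes $\lambda_{k+1},\dots,\lambda_d$.
\item[(I2)] $\|M-M^*\|_F\le j\ell^5\varepsilon$.
\item[(I3)] $M\preceq\tau I$ and $\lambda_{k+1}\le\tau\le\lambda_{k+1}+3w$.
\end{enumerate}
At the start of a pass, these conditions and \eqref{eq:eps} imply the hypotheses of Lemma~\ref{lem:power} for $\bar G=M-\tau I$. They also give $|\lambda_{k+1}(M)-\lambda_{k+1}|\le\ell^9\varepsilon\le w'$.

For a product of width $\tilde w\in\{w,w'\}$ we have $k\ell\nu\le C\ell^7\varepsilon^2/\tilde w^2$. Multiplication by an independent $\Omega$ preserves expected squared Frobenius norms. So, by Markov's inequality, each noise term below has Frobenius norm at most $\ell^6\varepsilon/\tilde w<1/8$, except with conditional probability $C/\ell^5$. By Proposition~\ref{prop:aux}(b), any fixed $O$ with at most $k+1$ orthonormal columns has $s_{\min}(O^\top\Omega)\ge1/2$, except with probability $e^{-\ell}$. Each pass uses a bounded number of these events. All of them hold with probability at least $1-C/\ell\ge19/20$.

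\emph{The test.} If $\lambda_{k+1}(M)\le\tau-w$, then Lemma~\ref{lem:power}(ii) gives
\[
s_{k+1}(\hat\Psi\Omega)\le\|(\hat\Psi-\Pi\Psi)\Omega\|_F<1/8 .
\]
So $w$ is halved only when $\tau<\lambda_{k+1}(M)+w\le\lambda_{k+1}+3w/2$. This preserves (I3).

Suppose instead that $\lambda_{k+1}(M)\ge\tau-2w'$, and let $O$ hold the top $k+1$ eigenvectors of $M$. By Lemma~\ref{lem:filter}(i), $\psi^\ell\ge1/2$ on $[-2w',0]$. Lemma~\ref{lem:power}(i) then gives
\[
s_{k+1}(\hat\Psi\Omega)\ge\tfrac12s_{\min}(O^\top\Omega)-\|O^\top(\hat\Psi-\Psi)\Omega\|_F>1/8 .
\]
So step 1(b) is taken only when $\lambda_{k+1}(M)<\tau-2w'$, and then $\lambda_{k+1}\le\tau-w'$.

\emph{The update.} Now let $\psi,\Psi,\Pi$ refer to width $w'$. Put $F=\Pi\Psi$, and let $O$ be an orthonormal basis of the range of $\Pi$. Write the two products used in step 1(b) as $F+E$ and $F+E'$. With $^+$ denoting the pseudoinverse,
\[
(F+E)\Omega(O^\top\Omega)^+=FO+E\Omega(O^\top\Omega)^+ .
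\]
The left side has its range in that of $Q$, so $\|(I-QQ^\top)F\|_F\le2\|E\Omega\|_F$. Therefore
\[
\|ZQ^\top-F\|_F\le2\|E\Omega\|_F+\|E'\|_F\le3\ell^6\varepsilon/w' .
\]
Define $f(z)=\alpha\big(\psi(z-\tau)^\ell-\psi(-w')^\ell\big)$ on $[\tau-w',\tau]$, and extend it continuously by constants. Then $0\le f'\le1$ and $\|f(M)-\alpha F\|_F\le\sqrt k\,10^{-\ell}\le\varepsilon$. The function $\pi(z)=z-f(z)$ is nondecreasing and $1$-Lipschitz, and it fixes every $z\le\tau-w'$. The updated matrix satisfies
\[
\|M_{\rm new}-\pi(M)\|_F\le3\alpha\ell^6\varepsilon/w'+\varepsilon\le\ell^5\varepsilon\le\alpha/4 .
\]
Set $M^*_{\rm new}=\pi(M^*)$, which preserves (I1). If $M$ and $M^*$ have eigenpairs $(\mu_i,e_i)$ and $(\mu_j^*,e_j^*)$, then
\[
\|\pi(M)-\pi(M^*)\|_F^2=\sum_{i,j}(\pi(\mu_i)-\pi(\mu_j^*))^2\ip{e_i}{e_j^*}^2\le\|M-M^*\|_F^2 .
\]
This proves (I2). Finally, $\lambda_1(M_{\rm new})\le\pi(\tau)+\alpha/4\le\tau-\alpha/2$ and $\tau-\alpha/2\ge\lambda_{k+1}$, which proves (I3).

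\emph{Termination.} By (I3), each width is used in at most $6w/\alpha+1\le C\ell^2$ passes. There are at most $\ell$ widths, so the loop ends with $w<w_0$ before the limit of $\ell^4$ passes. The top $k$ eigenvalues of $M^*$ then lie in $[\lambda_{k+1},\tau+\ell^9\varepsilon]$, and hence within $3w_0$ of $\tau$. Take $D^*=\Sigma-M^*$. \qed

\subsection{Proof of Lemma~\ref{lem:polish}}
The matrix $E=D-U(\Lambda-\tau I)U^\top$ has norm at most $4w_0$. Hence $\lambda_k(D)\ge\gamma-7w_0$ and $\lambda_{k+1}(D)\le4w_0$. The identity
\[
(I-UU^\top)U_0(\Lambda_0-\tau I)=(I-UU^\top)(D-D^*)U_0
\]
gives $\sqrt{\err(U_0)}\le2\ell^9\varepsilon/\gamma$.

Put $P_0=I-U_0U_0^\top$, and define $\mathcal LX=X\Lambda_0-P_0\Sigma X$ on $\{X:U_0^\top X=0\}$. This operator is symmetric. Since $0\preceq\Sigma\preceq\tau I+D$, its spectrum lies in $[\gamma-11w_0,2]\subset[\gamma/2,4]$. Let $X^*=\mathcal L^{-1}P_0\Sigma U_0$.

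The matrix $O=U_0^\top U$ has $\|O^{-1}\|\le2$. Write $UO^{-1}=U_0+X^\circ$, so that $U_0^\top X^\circ=0$ and $\|X^\circ\|_F\le4\ell^9\varepsilon/\gamma$. From $\Sigma U=U\Lambda$ we obtain $P_0\Sigma(U_0+X^\circ)=X^\circ O\Lambda O^{-1}$. Consequently
\[
\mathcal L(X^\circ-X^*)=X^\circ(\Lambda_0O-O\Lambda)O^{-1}=X^\circ U_0^\top EU\,O^{-1}.
\]
It follows that $\|X^\circ-X^*\|_F\le16(w_0/\gamma)\|X^\circ\|_F\le C\varepsilon/\gamma$ and $\|X^*\|_F\le C\ell^9\varepsilon/\gamma\le1$.

The filter commutes with linear changes of coordinates. Use the coordinates $(s,Y)$, where $Y=X-sX^*/\sqrt k$. In these coordinates, the mean of $G$ is $(s,Y)\mapsto(0,-\mathcal LY)$. Its noise has second moment at most
\[
V\|s(U_0+X^*)/\sqrt k+Y\|_F^2\le3V(s^2+\|Y\|_F^2).
\]
Lemma~\ref{lem:filter} therefore applies, and each filter returns $s=\sqrt k$ exactly. After the $j$th filter, $a_j=\E\|Y\|_F^2$ satisfies
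\[
a_j\le a_{j-1}/100+\nu_j(k+a_{j-1}),\qquad \nu_j\le C2^{j_*-j}\kappa/N\le1/100 .
\]
Since $50^{-j_*}\le\ell^{-22}$, we get $a_{j_*}\le50^{-j_*}\|X^*\|_F^2+Ck\kappa/N\le C\varepsilon^2/\gamma^2$. All singular values of $U_0+X$ are at least $1$, so $\err(\hat U)\le\|X-X^\circ\|_F^2$. The triangle inequality completes the proof. \qed

\subsection{Finite Precision}\label{app:round}
A node's state consists of $O(dk\ell)$ numbers. Every other quantity is a function of the transcript and the seed. After each sample, round the state to a grid of mesh $(dT)^{-C_1}$.

Within a filter or a product of filters, each rounding error is subsequently multiplied by a linear map that is independent of it. By the recursion in the proof of Lemma~\ref{lem:filter}, this map has second moment at most $Cr^2$. Take $C_1$ large. By Minkowski's inequality, each output then changes by at most $(dT)^{-2}$ in root mean square. This is smaller than $\varepsilon$, so only the constants in our second-moment bounds change. The same moment bounds show that some entry exceeds $(dT)^{C_1}$ with probability at most $1/\ell$, which fits within the failure probability of Lemma~\ref{lem:shave}. Thus $O(\ell)$ bits per number suffice.

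\section{Proofs of Lemmas for the Lower Bound}
\subsection{Proof of Lemma~\ref{lem:post}}
(i) If player $i$ has not spoken, then $F_i=0$. Otherwise, condition on $A_i-\sigma Z_{i,0}$ and on the rounds before it speaks. Its message is then a function of the GOE matrix $Z_{i,0}$. Let $\pi$ be the probability of the observed message. For symmetric $M$, Jensen's inequality gives
\[
\pi e^{\ip M{F_i}}\le\E e^{\ip M{Z_{i,0}}}=e^{\|M\|_F^2/p}.
\]
Taking $M=pF_i/2$ yields $\|F_i\|_F^2\le(4/p)\ln(1/\pi)$. Finally, $\E\ln(1/\pi)\le B\ln2$.

(ii) A GOE matrix is a standard Gaussian for the inner product $\frac p2\tr(MM')$. Realize $Z_{i,1},\dots,Z_{i,m}$ as the unit increments of a Brownian motion $(\mathcal B_u)_{u\le m}$. Under $\E_*$, its law is reweighted in proportion to $\varphi(\mathcal B_m)$, where $\varphi(M)=\Pr(Y+\sigma M+\sigma Z_{i,0}\in\mathcal A_i)$. Differentiating the Gaussian density gives $\nabla\ln\varphi(\mathcal B_m)=F_i$. Proposition~\ref{prop:aux}(d) now provides the decomposition, with
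\[
\Delta_{i,a}=\int_{a-1}^a\E_*[F_i\mid(\mathcal B_s)_{s\le u}]\,du .
\]
Jensen's inequality gives $\E_*|\Delta_{i,a}e|^2\le\E_*|F_ie|^2$ for every vector $e$.

(iii) We have $\Pr(\Pi_t\mid Y)=\prod_i\Pr(A_i\in\mathcal A_i\mid Y)$ and
\[
\E_*\xi=\frac{\E[\xi\one\{A_i\in\mathcal A_i\}\mid Y]}{\Pr(A_i\in\mathcal A_i\mid Y)},
\]
where the transcript is held fixed on the right. A shift of $Y$ can be absorbed into $\sigma Z_{i,a+1}$ without changing the arguments of $\xi$. Applying $\partial_{bc}$ to either Gaussian integral therefore inserts the factor $(Z_{i,a+1})_{bc}/\sigma$. Both formulas follow. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Put
\[
Q=K(I+K)^{-1},\quad y=Qv,\quad z=v-y,\quad e=(I+K')^{-1}v,\quad \mathcal E=e^\top K'e,\quad J=\sum_iJ_i .
\]
Then $|e|\le|v|$, $\mathcal E\le|v|^2$, and
\begin{equation}\label{eq:q}
q(K)=\E\ip yv=\E[|y|^2+z^\top Kz],\qquad q(K')=\E[|v-e|^2+\mathcal E].
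\end{equation}
From $1/p\le\beta^4$, admissibility and Lemma~\ref{lem:post}(i),
\begin{equation}\label{eq:sizes}
P\omega\le\zeta/\beta^2\le\sqrt p,\qquad \E\tr Q/p\le5\zeta\beta^2,\qquad \omega\,\E\tr J/p\le3\zeta\beta^2 .
\end{equation}
We collect the truncation errors in
\[
\chi=\omega\sum_i\E_*\Big[\|F_i\|^2\one\{\|F_i\|>3\}+\sum_a\|Z_{i,a}\|^2\one\{\|Z_{i,a}\|>3\}\Big].
\]
Proposition~\ref{prop:aux}(a) gives $\E(\|Z_{i,a}\|-5/2)_+^4\le Ce^{-cp}$. By Jensen's inequality, the same holds for $F_i$. Hence $\E\chi^2\le Ce^{-cp}$, and
\begin{equation}\label{eq:J}
\omega J\preceq K'+\chi I,\qquad \E[\chi|v|^2]\le C\zeta .
\end{equation}

The integrations by parts below have no boundary terms. Indeed, there are finitely many transcripts. For each one of positive probability, $-\ln\Pr(A_i\in\mathcal A_i\mid Y)$ grows at most quadratically in $Y$. Conditional moments of the noise, and so all derivatives that occur, grow at most polynomially.

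\medskip\noindent\emph{Step 1: integration by parts in $v$.} Given $(Y,\Pi_t)$, the log-density of $v$ is $-\frac p2|v|^2-\frac p4\|Y-\theta vv^\top\|_F^2$ plus a constant. Its gradient is $p(\theta Wv-v)$. Since $Q$ is a function of $(Y,\Pi_t)$,
\begin{equation}\label{eq:stein}
q(K)=\E\tr Q/p+\theta\,\E\ip y{Wv}.
\end{equation}

\medskip\noindent\emph{Step 2: integration by parts in $Y$.} By Lemma~\ref{lem:post}(iii), the adjoint of $\partial_{bc}$ under the joint law is $\partial_{bc}^*=(W-S)_{bc}-\partial_{bc}$. For a vector field $f$, define $(\dv f)_b=\sum_c\partial_{bc}f_c$ and $(\delta f)_b=\sum_c\partial_{bc}^*f_c$. Then $\E\ip f{\delta e}=\E\ip{\dv f}e$. Put $g=Wv-\delta e$, so that
\begin{equation}\label{eq:split}
\E\ip y{Wv}=\E\ip yg+\E\ip{\dv y}e .
\end{equation}
Write $\varrho=1+1/p$. We have $\E|Wv|^2=\varrho\,\E|v|^2$. Since $\dv(Wv)=\varrho v$, we also have $\E\ip{Wv}{\delta e}=\varrho\,\E\ip ve$. The commutator identity $[\partial_{jb},\partial_{jc}^*]=\partial_{jb}(W-S)_{jc}$ gives $\E|\delta e|^2=\E[\varrho|e|^2+\mathcal H+\mathcal C]$, where
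\[
\mathcal H=-\sum_{j,b,c}e_be_c\,\partial_{jb}S_{jc},\qquad \mathcal C=\sum_{j,b,c}\partial_{jb}e_c\;\partial_{jc}e_b .
\]
Together these yield
\begin{equation}\label{eq:g}
\E|g|^2=\E[\varrho|v-e|^2+\mathcal H+\mathcal C].
\end{equation}

For an index $\alpha=(i,a)$, abbreviate $Z_\alpha=Z_{i,a+1}$, $G_\alpha=G_{i,a+1}$ and $\tilde\Delta_\alpha=\Delta_{i,a+1}-\bar Z_i$. By Lemma~\ref{lem:post}(ii),
\begin{equation}\label{eq:drift}
Z_\alpha-\bar Z_i=G_\alpha+\tilde\Delta_\alpha,\qquad \E_*\tilde\Delta_\alpha=0,\qquad \bar Z_i^2+\E_*\tilde\Delta_\alpha^2\preceq J_i .
\end{equation}
Since $\partial_{bc}y=(I-Q)(\partial_{bc}K)z$, Lemma~\ref{lem:post}(iii) gives
\[
2\theta\ip{\dv y}e=\frac{2\theta}\sigma\sum_\alpha\E_*\ip{(I-Q)(Z_\alpha-\bar Z_i)e}{X_\alpha z}\le z^\top Kz+\theta^2\mathcal R,
\]
where $\mathcal R=\sigma^{-2}\sum_\alpha\E_*|X_\alpha^{1/2}(I-Q)(Z_\alpha-\bar Z_i)e|^2$. Also $2\theta\ip yg\le|y|^2+\theta^2|g|^2$. Double \eqref{eq:stein}, apply \eqref{eq:split}, and insert these two bounds. By \eqref{eq:q}, one copy of $q(K)$ cancels. With \eqref{eq:sizes} and \eqref{eq:g}, we are left with
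\begin{equation}\label{eq:main}
q(K)\le C\zeta+\theta^2\,\E[\varrho|v-e|^2+\mathcal H+\mathcal R+\mathcal C].
\end{equation}
It remains to show that $\E[\mathcal H+\mathcal R+\mathcal C]\le\E\mathcal E+C\zeta$.

\medskip\noindent\emph{Step 3: the term $\mathcal H$.} Apply Lemma~\ref{lem:post}(iii) with $\xi=Z_{i,0}$, and then condition on $Z_{i,1},\dots,Z_{i,m}$. This gives
\[
\mathcal H=-\frac1{\sigma^2}\sum_i\E_*\ip{(Z_{i,1}-\bar Z_i)e}{F_ie}\le\frac\omega4e^\top Je+\frac1{\sigma^4\omega}\sum_i\E_*|Z_{i,1}e|^2 .
\]
The last term has mean at most $CP\beta/\sigma^2\le C\zeta$. By \eqref{eq:J}, $\E\mathcal H\le\frac14\E\mathcal E+C\zeta$.

\medskip\noindent\emph{Step 4: the term $\mathcal R$.} Decompose
\[
(I-Q)(Z_\alpha-\bar Z_i)e=Z_\alpha e-QG_\alpha e-(\bar Z_i+Q\tilde\Delta_\alpha)e .
\]
Since $G_\alpha$ is GOE, $\E_*|QG_\alpha e|^2\le2|v|^2\tr Q/p$. By \eqref{eq:drift}, the last vector has second moment at most $e^\top J_ie$. Using $\sum_a9\omega4^{-a}\le12\omega$, we obtain
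\[
\mathcal R\le\frac3{\sigma^2}\Big(\sum_\alpha e^\top\E_*[Z_\alpha X_\alpha Z_\alpha]e+24P\omega|v|^2\frac{\tr Q}p+12\omega\,e^\top Je\Big).
\]
By the definition of the successor, the first sum is at most $36\mathcal E+C(\chi+P\omega4^{-m})|v|^2$. The term with $4^{-m}\le p^{-2}$ accounts for $a=m-1$. For the middle term, use $|v|^2\tr Q/p\le2\tr Q/p+|v|^2\one\{|v|^2>2\}$. By \eqref{eq:sizes}, that term has mean at most $C\zeta^2+Ce^{-cp}$. Applying \eqref{eq:J} to the last term, we conclude that $\E\mathcal R\le144\sigma^{-2}\E\mathcal E+C\zeta$.

\medskip\noindent\emph{Step 5: the term $\mathcal C$.} Put $h_\alpha=(I+K')^{-1}X'_\alpha e$ and $\mathcal E_\alpha=e^\top\E_*[X_\alpha']e$. Then
\[
\sum_\alpha\mathcal E_\alpha=\mathcal E,\qquad \E_*|h_\alpha|^2\le\E_*|X'_\alpha e|^2\le9\omega4^{-a}\mathcal E_\alpha .
\]
By Lemma~\ref{lem:post}(iii) and \eqref{eq:drift}, $\partial_{jb}e_c=-(\mathcal S+\mathcal T)_{jbc}$, where
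\[
\mathcal S=\frac1\sigma\sum_\alpha\E_*[G_\alpha\otimes h_\alpha],\qquad \mathcal T=\frac1\sigma\sum_\alpha\E_*[\tilde\Delta_\alpha\otimes h_\alpha].
\]
Bessel's inequality gives $\|\E_*[G_\alpha\otimes h_\alpha]\|_F^2\le\frac2p\E_*|h_\alpha|^2$. Cauchy--Schwarz gives $\|\E_*[\tilde\Delta_\alpha\otimes h_\alpha]\|_F^2\le\tr J_i\,\E_*|h_\alpha|^2$. Summing over $\alpha$ with Cauchy--Schwarz,
\[
\|\mathcal S\|_F^2\le CP\omega|v|^2/p,\qquad \|\mathcal T\|_F^2\le C\omega|v|^2\tr J .
\]
By \eqref{eq:sizes}, $\E[\|\mathcal S\|_F^2+2\|\mathcal S\|_F\|\mathcal T\|_F]\le C\zeta$.

The remaining part of $\mathcal C$ is $\sum\mathcal T_{jbc}\mathcal T_{jcb}$. Let $\alpha'=(i',a')$ be a second index, whose variables are drawn from an independent copy of the law $\E_*$. Then
\begin{align*}
\sum_{j,b,c}\mathcal T_{jbc}\mathcal T_{jcb}
&=\frac1{\sigma^2}\sum_{\alpha,\alpha'}\E_*\ip{\tilde\Delta_\alpha h_{\alpha'}}{\tilde\Delta_{\alpha'}h_\alpha}\\
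&\le\frac1{\sigma^2}\sum_{\alpha,\alpha'}2^{a-a'}\E_*|\tilde\Delta_{\alpha'}h_\alpha|^2
\le\frac2{\sigma^2}\sum_\alpha2^a\,\E_*[h_\alpha^\top Jh_\alpha].
\end{align*}
The first inequality is the weighted arithmetic--geometric mean inequality, together with the symmetry between $\alpha$ and $\alpha'$. The second uses \eqref{eq:drift}. Since $K'(I+K')^{-2}\preceq I/4$, inequality \eqref{eq:J} gives $\omega h_\alpha^\top Jh_\alpha\le(\frac14+\chi)|X_\alpha'e|^2$. The displayed sum is therefore at most $18\sigma^{-2}(\frac14+\chi)\mathcal E$. Hence $\E\mathcal C\le5\sigma^{-2}\E\mathcal E+C\zeta$.

\medskip
For $\sigma\ge20$, the coefficients from Steps 3--5 sum to $\frac14+149/\sigma^2<1$. The lemma follows from \eqref{eq:main} and \eqref{eq:q}. \qed

\section{Other Auxiliary Results}
\begin{proposition}[Known results]\label{prop:aux}
Let $W$ be a $p\times p$ GOE matrix, and let $t>0$.
\begin{enumerate}
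\item[(a)] \cite{DS} $\Pr(\|W\|>2+t)\le2e^{-pt^2/4}$.
\item[(b)] \cite{DS} Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\le b$. Each of the inequalities $s_1(\Gamma)\le\sqrt b+\sqrt a+t$ and $s_a(\Gamma)\ge\sqrt b-\sqrt a-t$ fails with probability at most $e^{-t^2/2}$.
\item[(c)] (From \cite[Theorem 2.7]{KY}.) Uniformly over unit vectors $a$ and $\vartheta\in[1+p^{-1/4},2]$, the probability that $|\lambda_1(W+\vartheta aa^\top)-\vartheta-1/\vartheta|\le p^{-1/3}$ tends to $1$ as $p\to\infty$.
\item[(d)] (F\"ollmer's drift; see \cite{Leh}.) Let $(\mathcal B_u)_{u\le m}$ be a standard Brownian motion with natural filtration $(\mathcal F_u)$. Let $\varphi$ be the convolution of a Gaussian density with the indicator of a set of positive measure. Under the law reweighted in proportion to $\varphi(\mathcal B_m)$, the process $\mathcal B_u-\int_0^u\E[\nabla\ln\varphi(\mathcal B_m)\mid\mathcal F_s]\,ds$ is a standard Brownian motion. The expectation is taken under the reweighted law.
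\end{enumerate}
\end{proposition}

\end{document}
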